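# Planning in Zero-Sum Markov Games: Optimal Branching Factor and Sharp Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many simulator calls are needed to evaluate or play a zero-sum Markov game with simultaneous moves and an unrestricted state space. With horizon $H$ and action sets of sizes $A$ and $B$, classical lookahead methods expand all $AB$ joint actions at every state. We give an algorithm that reaches accuracy $\varepsilon$ with $(C(A+B))^H\Lambda^{2(H-1)}\varepsilon^{-2}$ calls, where $\Lambda=1+\log_2(1/\varepsilon)/H$ and $C$ is an absolute constant. We also prove that $(c(A+B))^H\Lambda^{H-1}\varepsilon^{-2}$ calls are necessary. The optimal branching factor is therefore $\Theta(A+B)$. For simultaneous-move game trees with $A=B$, this is a worst-case square-root saving per round, which we show deterministic algorithms cannot match. A second algorithm shows that the optimal cost for fixed $A,B,H$ is $\varepsilon^{-2}(\log(1/\varepsilon))^{H-1+o(1)}$. Finally, for discount factor $\gamma$, the optimal exponent of $1/\varepsilon$ is $(1+o(1))\log(A+B)/\log(1/\gamma)$ as $A+B\to\infty$, and it exceeds $2$ for every $\gamma>0$.

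## 1 Introduction

Lookahead planning, in which an agent chooses its move by simulating continuations of the current state, is the standard way to act in games that are too large to solve. Its cost can be made independent of the number of states, at the price of being exponential in the horizon [20, 21]. The main measure of a planner is then the base of this exponential, its *branching factor*. For alternating moves, the optimal branching factor of a uniform Boolean game tree has long been known, and pruning saves only a constant factor per move in the worst case [26, 27].

Much less is known when the players move simultaneously. If they have $A$ and $B$ actions, the branching factor is at least $\max\{A,B\}$, and there are two kinds of upper bounds.

1. Sparse sampling [21], multilevel Monte Carlo [5, 28] and simultaneous-move alpha-beta search [7, 25] may all examine the whole matrix at each state. Their worst-case guarantees have a branching factor of at least $AB$.
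2. One can apply a sublinear matrix game solver [15] recursively. This gives a branching factor of $\widetilde O((A+B)H^2/\varepsilon^2)$, which is worse than enumeration once the game is deep or the accuracy is high.

To our knowledge, it has remained open whether any branching factor $o(AB)$ is possible independently of $H$ and $\varepsilon$. The optimal dependence on $\varepsilon$ has also been unknown, even with one player.

We answer both questions. Write $\Lambda=1+\log_2(1/\varepsilon)/H$. Our results are the following.

- We give an algorithm of cost $(C(A+B))^H\Lambda^{2(H-1)}\varepsilon^{-2}$ (Section 3). It runs two bandit learners at each simulated state and passes them multilevel estimates from the next layer. It estimates the value and also implements an approximate Nash equilibrium in Markov policies.
- We prove a lower bound of $(c(A+B))^H\Lambda^{H-1}\varepsilon^{-2}$ for all adaptive randomized algorithms (Section 4). Thus the branching factor is optimal up to an absolute constant, and each additional layer costs a logarithmic factor. Deterministic algorithms need $(AB/2)^H$ queries on game trees, at an accuracy where ours needs $(O(A+B))^H$.
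- For fixed $A,B,H$, we give a second algorithm that matches the lower bound up to powers of $\log\log(1/\varepsilon)$ (Section 5).
- For discounted games, we identify the exponent of $1/\varepsilon$ up to a factor that tends to one as the action sets grow (Section 5.1).

### 1.1 Related work

**Planning with a simulator.** Kearns, Mansour and Ng [20] introduced sparse sampling for Markov decision processes (MDPs) and proved a lower bound exponential in the horizon. Kearns, Mansour and Singh [21] extended the algorithm to stochastic games, where it costs $(AB\cdot\mathrm{poly}(H,1/\varepsilon,\log AB))^H$. Better rates are known for open-loop planning [8], for favorable instances [17], and under entropy regularization [16]. We consider the unregularized worst case.

**Multilevel Monte Carlo.** Our first algorithm uses multilevel Monte Carlo [14] in the randomized form of Rhee and Glynn [24]. The closest results are those of Beck et al. [5], who solve Bellman equations at a cost polynomial in $1/\varepsilon$, and Syed and Wang [28], who come arbitrarily close to the exponent $2$ for Lipschitz nested expectations of fixed depth. Applied to a game, these methods estimate every argument of the nonlinearity, that is, every joint action. Multilevel estimators have also been used inside stochastic gradient methods [1, 18].

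**Game tree search.** Pruning and double-oracle methods for simultaneous moves are developed in [7, 25]. Tree search with a no-regret learner at each node is studied in [22, 23], where the emphasis is on convergence. For a single matrix game, Grigoriadis and Khachiyan [15] showed that randomization gives a nearly quadratic saving; see also [13]. Our results carry this separation to trees of any depth.

**No-regret learning in Markov games.** Per-state learners replace $AB$ by $A+B$ in tabular games [4, 11]. These bounds are linear in the number of states, which is at least $(AB)^{H-1}$ in a tree. Zhang et al. [29] show that state-wise averages of such learners form an approximate equilibrium. We use their performance difference lemma to turn per-state guarantees into a guarantee for the policy.

## 2 Preliminaries

A zero-sum Markov game has horizon $H$, an arbitrary measurable state space, and an initial state $s_1$. The max-player has actions $[A]$ and the min-player has actions $[B]$. A *query* $(h,s,a,b)$ to the simulator returns an independent sample $(r,s')$ of the reward $r\in[0,1]$ and the next state. An algorithm may query its input state and any state returned earlier. The discount factor is $\gamma\in(0,1]$, and $\gamma=1$ unless stated otherwise.

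**Values and policies.** For a matrix $M$, let $\mathrm{val}(M)=\max_\mu\min_\nu\mu^\top M\nu$. This function is $1$-Lipschitz in the entrywise norm $\|\cdot\|_\infty$. Set $V^\star_{H+1}=0$ and

$$
Q_h^\star(s,a,b)=\mathbb E\big[r+\gamma V^\star_{h+1}(s')\big],\qquad V_h^\star(s)=\mathrm{val}\big(Q_h^\star(s,\cdot,\cdot)\big).
$$

We assume $V_h^\star(s)\in[0,1]$ for all $h,s$. Dividing the rewards by $H$ ensures this and changes only the constants in our finite-horizon bounds.

For Markov policies $\mu,\nu$, let $V_h^{\mu,\dagger}$ and $V_h^{\dagger,\nu}$ be their values against a best response. Let $\mathrm{NEGap}(\mu,\nu)=V_1^{\dagger,\nu}(s_1)-V_1^{\mu,\dagger}(s_1)$.

**Definition 1 (Evaluators and planners).** An *$\varepsilon$-evaluator* outputs, on every game, a number within $\varepsilon$ of $V_1^\star(s_1)$ with probability at least $2/3$. An *$\varepsilon$-planner* takes $(h,s)$ and a player and outputs a random action. The laws of its outputs must form Markov policies $(\widehat\mu,\widehat\nu)$ with $\mathrm{NEGap}(\widehat\mu,\widehat\nu)\le\varepsilon$ on every game. The *cost* of either procedure is the worst-case expected number of queries in one call.

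**Game trees.** A *simultaneous-move tree* is a game whose states are the sequences of past joint actions, with a deterministic reward at the last step only. It has $(AB)^H$ leaves.

**Additional notation.** We write $n=A+B$, $A\vee B=\max\{A,B\}$, and $\Lambda=1+\log_2(1/\varepsilon)/H$. The simplex on $d$ actions is $\Delta_d$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 3 An algorithm with branching factor $O(A+B)$

Algorithm 1 has two parts: a self-play routine that approximately solves the matrix game at the current state, and an estimator that supplies entries of that matrix. A parameter $\delta\in(0,1]$ is fixed throughout the recursion.

> **Algorithm 1: $\mathsf{Value}(h,s,\varepsilon)$**
>
> 1. If $\varepsilon\ge1$, return $0$.
> 2. If $h=H$, set $L=0$. Otherwise let $L\ge0$ be the least integer with $\gamma2^{-L}\le\varepsilon/2$.
> 3. Set $G=\sum_{k=1}^L2^{k\delta/2}$, $\ \sigma^2=2+18G$, and $T=\lceil n(1600\sigma/\varepsilon)^2\rceil$.
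> 4. Run $\mathsf{SelfPlay}(\mathsf{Entry},\sigma,T)$ five times independently. Return the median of the five average payoffs.
>
> **Subroutine $\mathsf{Entry}(a,b)$**
>
> 1. Query $(h,s,a,b)$ and receive $(r,s')$.
> 2. Select $k\in[L]$ with probability $q_k=\gamma^22^{-k(2+\delta/2)}$. With the remaining probability, return $r$.
> 3. Return $r+\dfrac{\gamma}{q_k}\Big(\mathsf{Value}(h+1,s',2^{-k})-\mathsf{Value}(h+1,s',2^{-k+1})\Big)$.

**Self-play at each state.** The routine $\mathsf{SelfPlay}(\mathsf{Entry},\sigma,T)$ gives each player a copy of the bandit learner in Algorithm 2 (Appendix B). In round $t$, the learners independently draw $a_t\sim\mu_t$ and $b_t\sim\nu_t$. The routine calls $Y_t=\mathsf{Entry}(a_t,b_t)$ and gives them the rewards $Y_t/\sigma$ and $-Y_t/\sigma$. After $T$ rounds it outputs the averages $\bar Y,\bar\mu,\bar\nu$. Only one entry is examined per round.

**Multilevel entries.** Evaluating the next state to accuracy $\varepsilon$ in every round would multiply the cost by $\varepsilon^{-2}$ at every layer. Instead, $\mathsf{Entry}$ requests high accuracy rarely and reweights the result. Its bias is that of the finest level, while its second moment and expected cost grow slowly with $1/\varepsilon$.

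**Choosing an action.** To act at $(h,s)$, a player runs $\mathsf{SelfPlay}$ once with the parameters of $\mathsf{Value}(h,s,\varepsilon/(4H))$, and samples from its own average strategy. The two players need no shared randomness.

### 3.1 Theoretical guarantee

**Theorem 2 (Main upper bound).** For all $A,B,H\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 with $\delta=1/\Lambda$ gives an $\varepsilon$-evaluator and an $\varepsilon$-planner of cost at most

$$
\frac{\big(C(A+B)\big)^H\,\Lambda^{2(H-1)}}{\varepsilon^2}.
$$

For fixed $\varepsilon$, and more generally for $\varepsilon\ge2^{-O(H)}$, this is $(O(A+B))^H$. The base contains no factor of $H$, $1/\varepsilon$ or $\log(A+B)$. Each query is accompanied by one mirror descent step per player, and at most $H$ pairs of learners are active at a time.

**Proof overview.** We first show that self-play estimates a matrix value with root mean square error $O(\sigma\sqrt{n/T})$, assuming only that the entries have second moment at most $\sigma^2$ (Lemma B.2). A bound on expected regret would control only the bias, so we prove a tail bound. It suffices to compare each learner with one fixed equilibrium strategy, which avoids a union bound over actions.

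Next, suppose that layer $h+1$ can be evaluated at cost $K\varepsilon^{-2-\delta}$. The second moment of $\mathsf{Entry}$ times its cost is then $O(K\delta^{-2}\varepsilon^{-\delta})$. So layer $h$ has the same exponent $2+\delta$, with $K$ multiplied by $O(n/\delta^2)$. Appendix C gives the details.

### 3.2 Examples

**Example 1 (Simultaneous-move trees).** For $8^{-H}\le\varepsilon\le1/4$, Theorem 2 evaluates a tree with $(AB)^H$ leaves using $(O(A+B))^H$ queries. Conversely, $\Omega((A\vee B)^H)$ queries are needed, because a tree whose payoffs depend on only one player encodes unstructured search.

When $A=B=d$, the branching factor is thus $\Theta(d)$ per round. If the two moves of a round are instead made in turn, with the first one visible, it is at least $d^2/4$ [26, 27].

**Example 2 (MDPs).** Taking $B=1$ gives a planner of cost $(CA)^H\Lambda^{2(H-1)}\varepsilon^{-2}$ for the finite-horizon version of the problem in [20]. The instances in Theorem 3 below are MDPs, so that lower bound applies here as well.

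## 4 Lower bounds

**Theorem 3 (Lower bound for randomized algorithms).** Let $A\vee B\ge2$, $H\ge1$ and $\varepsilon\le1/16$. Every $\varepsilon$-evaluator and every $\varepsilon$-planner has cost at least

$$
\frac{\big(c(A+B)\big)^H\,\Lambda^{H-1}}{\varepsilon^2}.
$$

This holds even for games with finitely many states in which only one player's actions matter.

The bound $\Omega((A\vee B)^H/\varepsilon^2)$ follows from a standard bandit construction. The new part is the factor $\Lambda^{H-1}$, together with the fact that it multiplies the branching term.

**Proof overview.** At a random state, one hidden action may be better or worse than the others. The size of the difference is itself hidden among $J\approx\Lambda$ geometric scales. All scales contribute equally to the change in value that must be detected.

The random sign cancels the first-order term of the likelihood ratio, so effort spent at one scale reveals little about finer scales. We express this as a bound on information per query, a type of quantity also used in composition theorems for query complexity [6]. Relative to the squared change in value, this information falls by a factor $\Omega((A\vee B)J)$ at each layer. The proof is in Appendix D.

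Randomization is essential to the upper bound, even when the game has no noise.

**Proposition 4 (Lower bound for deterministic algorithms).** Let $\theta\in(0,1)$. A deterministic algorithm that evaluates every simultaneous-move tree to accuracy $\varepsilon<(1-\theta)^H/2$ reads at least $(\theta AB)^H$ leaves on some tree.

At $\varepsilon=8^{-H}$, the deterministic cost is therefore at least $(AB/2)^H$, while the randomized cost is $(O(A+B))^H$.

## 5 Sharp dependence on the accuracy

Theorems 2 and 3 differ in the power of $\Lambda$. For fixed $A,B,H$, the power in the lower bound is the correct one.

**Theorem 5 (One logarithm per layer).** Fix $A,B,H$. As $\varepsilon\to0$, there are $\varepsilon$-evaluators and $\varepsilon$-planners of cost

$$
O\Big(\varepsilon^{-2}\big(\log(1/\varepsilon)\,\log\log(1/\varepsilon)\big)^{H-1}\Big).
$$

Hence, if $A\vee B\ge2$, the optimal cost of both tasks is $\varepsilon^{-2}(\log(1/\varepsilon))^{H-1+o(1)}$.

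**Proof overview.** Ordinary multilevel estimation loses two logarithms per layer, because every level contributes equally to both the cost and the variance. We remove the loss in the variance.

As the matrix is estimated more accurately, we maintain a well-supported approximate equilibrium and move it only when necessary. The total squared movement over all levels is bounded in expectation. The payoff difference between two such equilibria is at most their accuracy times their distance, so the reweighted variances have a bounded sum. The proof is in Appendix E.

### 5.1 Extension to discounted games

Consider infinite-horizon games with discount $\gamma\in(0,1)$ and rewards in $[0,1-\gamma]$. Let $\mathsf N_\gamma(\varepsilon)$ be the least cost of an $\varepsilon$-evaluator for these games.

**Corollary 6 (Exponent for discounted games).** There is $\kappa(\gamma)>0$ such that the following holds whenever $A\vee B\ge2$ and $\delta\in(0,1]$. Every limit point $e$ of $\log\mathsf N_\gamma(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ satisfies

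$$
\max\Big\{2+\kappa(\gamma),\ \frac{\log(A\vee B)}{\log(1/\gamma)}\Big\}\ \le\ e\ \le\ \max\Big\{2+\delta,\ \frac{\log(C(A+B)/\delta^2)}{\log(1/\gamma)}\Big\}.
$$

The second term of the lower bound comes from the tree construction of [20]. Our upper bound shows that this term is asymptotically exact for games as $A+B\to\infty$.

The first term rules out the rate $\widetilde O(\varepsilon^{-2})$ for every positive discount factor, even for MDPs with two actions. By contrast, open-loop planning attains that rate when $\gamma\sqrt A\le1$ [8]. The proof is in Appendix F.

## 6 Conclusion

We showed that planning in zero-sum Markov games has branching factor $\Theta(A+B)$, and that for fixed action sets and horizon it costs $\varepsilon^{-2}(\log(1/\varepsilon))^{H-1+o(1)}$.

Some gaps remain. The two statements are attained by different algorithms, and the constant in Theorem 5 is exponential in $A+B$. We do not know whether one algorithm matches Theorem 3 up to $C^H$ in all parameters at once. The absolute constant in Theorem 2 is large, so the theorem gives no saving for small action sets. Determining the exact branching factor, even for $2\times2$ trees, is also open.

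## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[2] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[4] Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.

[5] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.

[6] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. *FOCS*, 2020.

[7] B. Bošanský, V. Lisý, M. Lanctot, J. Čermák, M. Winands. Algorithms for computing strategies in two-player simultaneous move games. *Artificial Intelligence*, 2016.

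[8] S. Bubeck, R. Munos. Open loop optimistic planning. *COLT*, 2010.

[9] D. Cheng, X. Zhou, B. Ji. Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. *NeurIPS*, 2024.

[10] C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Computing*, 2009.

[11] G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.

[12] L. Dubins, L. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 1965.

[13] J. Fearnley, R. Savani. Finding approximate Nash equilibria of bimatrix games via payoff queries. *EC*, 2014.

[14] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[15] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

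[16] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[17] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[18] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

[19] J. Huang, Y. Dai, L. Huang. Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. *ICML*, 2022.

[20] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[21] M. Kearns, Y. Mansour, S. Singh. Fast planning in stochastic games. *UAI*, 2000.

[22] V. Kovařík, V. Lisý. Analysis of Hannan consistent selection for Monte Carlo tree search in simultaneous move games. *Machine Learning*, 2020.

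[23] V. Lisý, V. Kovařík, M. Lanctot, B. Bošanský. Convergence of Monte Carlo tree search in simultaneous move games. *NeurIPS*, 2013.

[24] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[25] A. Saffidine, H. Finnsson, M. Buro. Alpha-beta pruning for games with simultaneous moves. *AAAI*, 2012.

[26] M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[27] M. Santha. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.

[28] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[29] R. Zhang, Q. Liu, H. Wang, C. Xiong, N. Li, Y. Bai. Policy optimization for Markov games: Unified framework and faster convergence. *NeurIPS*, 2022.

## A Technical tools

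The first lemma is a weak form of the Dubins–Savage inequality [12].

**Lemma A.1.** Let $(S_t)$ be a martingale with $S_0=0$. Suppose its increments have conditional second moments at most $v_t$, where $v_t$ is predictable, and let $V=\sum_{t\le T}v_t$. For $\lambda,x>0$,

$$
\mathbb P(S_T-V/\lambda\ge x)\le4\lambda/x.
$$

*Proof.* Multiply the $t$-th increment by $\mathbf 1\{v_1+\dots+v_t\le w\}$. The resulting martingale has second moment at most $w$ and agrees with $S$ on $\{V\le w\}$. Thus $\mathbb P(S_T\ge y,\ V\le w)\le w/y^2$.

For $j\ge0$, consider the event $(2^j-1)\lambda x\le V<(2^{j+1}-1)\lambda x$. On it, $S_T-V/\lambda\ge x$ implies $S_T\ge2^jx$. The total probability is at most $\sum_{j\ge0}2^{j+1}\lambda x/(2^jx)^2=4\lambda/x$. ∎

**Lemma A.2 (Medians).** Let $m$ be odd. Suppose each of $m$ independent estimates has error larger than $x$ with probability at most $p$. Then their median has error larger than $x$ with probability at most $\binom m{(m+1)/2}p^{(m+1)/2}$. This equals $10p^3$ for $m=5$, and is at most $(4p)^{m/2}$ for $p\le1$.

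*Proof.* At least $(m+1)/2$ of the estimates must have error larger than $x$. Take a union bound over subsets of this size. ∎

**Lemma A.3 (Performance difference; cf. [29, Lemma C.1]).** Suppose that for all $h,s,a,b$,

$$
\mathbb E_{a'\sim\mu_h(\cdot|s)}Q_h^\star(s,a',b)\ge V_h^\star(s)-\alpha,\qquad \mathbb E_{b'\sim\nu_h(\cdot|s)}Q_h^\star(s,a,b')\le V_h^\star(s)+\alpha.
$$

Then $\mathrm{NEGap}(\mu,\nu)\le2H\alpha$.

*Proof.* We have $V_h^{\mu,\dagger}(s)=\min_b\mathbb E_{a\sim\mu_h(\cdot|s)}\mathbb E[r+\gamma V_{h+1}^{\mu,\dagger}(s')]$. Backward induction gives $V_h^{\mu,\dagger}\ge V_h^\star-(H-h+1)\alpha$. The argument for $\nu$ is symmetric. ∎

## B Bounds for bandit self-play

### B.1 A learner for rewards with bounded second moment

The learner combines the square-root potential of [2], the exploration and bonus of Exp3.P [3], and probability-dependent truncation as in [9, 19]. Let

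$$
D(u,x)=\sum_a\frac{(\sqrt{u(a)}-\sqrt{x(a)})^2}{\sqrt{x(a)}}
$$

be the Bregman divergence of $-2\sum_a\sqrt{x(a)}$.

> **Algorithm 2: Bandit learner with $d$ actions and $T\ge4d$ rounds**
>
> Set $\beta=1/\sqrt{dT}$, $\ \zeta=d\beta$, and $\eta=1/(8\sqrt T)$. Let $x_1$ be uniform. In round $t$:
>
> 1. Draw $a_t$ from $p_t=(1-\zeta)x_t+\beta\mathbf 1$ and receive $Y_t$.
> 2. Let $\widehat Y_t$ be $Y_t$ clipped to $[-\sqrt{Tp_t(a_t)},\sqrt{Tp_t(a_t)}]$.
> 3. Set $g_t(a)=(\mathbf 1\{a_t=a\}\widehat Y_t+\beta)/p_t(a)$ for all $a$.
> 4. Set $x_{t+1}=\arg\max_{x\in\Delta_d}\ \eta\langle x,g_t\rangle-D(x,x_t)$.

**Lemma B.1.** Suppose that, given the past and $a_t=a$, the reward $Y_t$ has mean $m_t(a)$ and second moment at most $1$. For any fixed $u\in\Delta_d$, the regret $R(u)=\sum_t\langle u-p_t,m_t\rangle$ satisfies

$$
\mathbb ER(u)\le24\sqrt{dT},\qquad \mathbb P(R(u)\ge x)\le60\sqrt{dT}/x\quad\text{for all }x>0.
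$$

*Proof.* We use $\zeta\le1/2$, $\ p_t\ge\beta$, $\ x_t\le2p_t$, $\ \zeta\beta=1/T$ and $|m_t|\le1$.

*Estimated regret.* The iterates are interior, and the optimality condition for $x_{t+1}$ gives

$$
\eta\langle u-x_t,g_t\rangle\le D(u,x_t)-D(u,x_{t+1})+\big[\eta\langle x_{t+1}-x_t,g_t\rangle-D(x_{t+1},x_t)\big].
$$

Fix a coordinate $a$. Write $y=\sqrt{x_t(a)}$, $\ z=\sqrt{x_{t+1}(a)}-y$, and $w=\eta yg_t(a)$. Clipping ensures $w\le\sqrt2\eta(\sqrt T+1)\le1/2$. The contribution of this coordinate to the bracket is

$$
\frac{w(2yz+z^2)-z^2}{y}\le\frac{2wyz-z^2/2}{y}\le2w^2y.
$$

Since $D(u,x_1)\le2\sqrt d$, summing gives

$$
\sum_t\langle u-x_t,g_t\rangle\le W_0:=\frac{2\sqrt d}{\eta}+2\eta\sum_{t,a}x_t(a)^{3/2}g_t(a)^2.
$$

The conditional second moment of $g_t(a)$ is at most $(2p_t(a)+2\beta^2)/p_t(a)^2\le4/p_t(a)$. Each round therefore contributes at most $8\sum_a\sqrt{x_t(a)}\le8\sqrt d$ to the expectation of the double sum. Hence $\mathbb EW_0\le18\sqrt{dT}$.

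*Bias.* The inequality $(|Y|-y)_+\le Y^2/(4y)$ shows that clipping changes the mean of action $a$ by at most

$$
\frac1{4\sqrt{Tp_t(a)}}=\frac14\sqrt{\frac{\zeta\beta}{p_t(a)}}\le\frac18\Big(\zeta+\frac\beta{p_t(a)}\Big).
$$

So the conditional mean $\bar g_t$ of $g_t$ satisfies

$$
\frac{7\beta}{8p_t(a)}-\frac\zeta8\le\bar g_t(a)-m_t(a)\le\frac{9\beta}{8p_t(a)}+\frac\zeta8.
$$

*Combining the terms.* Let $\xi_t=g_t-\bar g_t$ and $v_t=\sum_au(a)/p_t(a)$. We have $\beta\sum_ax_t(a)/p_t(a)\le2\zeta$ and $\langle x_t-p_t,m_t\rangle\le2\zeta$. It follows that $R(u)\le W+W'$, where

$$
W=W_0+\tfrac92\zeta T+\Big|\sum_t\langle x_t,\xi_t\rangle\Big|,\qquad W'=-\sum_t\langle u,\xi_t\rangle-\frac{7\beta}8\sum_tv_t.
$$

The conditional variance of $\langle x_t,\xi_t\rangle$ is at most $\sum_ax_t(a)^2/p_t(a)\le2$. Thus $W\ge0$ and $\mathbb EW\le24\sqrt{dT}$. Since $\mathbb EW'\le0$, the first claim follows.

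The conditional variance of $\langle u,\xi_t\rangle$ is at most $v_t$. Lemma A.1 with $\lambda=8/(7\beta)$ gives $\mathbb P(W'\ge x/2)\le10\sqrt{dT}/x$. Markov's inequality gives $\mathbb P(W\ge x/2)\le48\sqrt{dT}/x$. Adding these proves the second claim. ∎

### B.2 Self-play in a matrix game

An *$(M,\sigma)$-oracle* takes $(a,b)$ and returns an independent sample with mean $M(a,b)$ and second moment at most $\sigma^2$.

**Lemma B.2.** Run $\mathsf{SelfPlay}$ with an $(M,\sigma)$-oracle for $T\ge4n$ rounds.

(a) The median of five independent copies of $\bar Y$ estimates $\mathrm{val}(M)$ with root mean square error at most $800\sigma\sqrt{n/T}$.

(b) Against every opposing action, each of $\mathbb E\bar\mu$ and $\mathbb E\bar\nu$ guarantees $\mathrm{val}(M)$ up to an error of $34\sigma\sqrt{n/T}$.

*Proof.* Rescale so that $\sigma=1$. Lemma B.1 applies to the max-player with $m_t=M\nu_t$, and to the min-player with $m_t=-M^\top\mu_t$. Denote their regrets by $R_1$ and $R_2$. Fix an equilibrium $(\mu^\star,\nu^\star)$ of $M$, and let $U=T^{-1}\sum_t\mu_t^\top M\nu_t$. Then

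$$
-R_1(\mu^\star)/T\le U-\mathrm{val}(M)\le R_2(\nu^\star)/T. \tag{1}
$$

Also, $\bar Y-U$ is an average of martingale differences, so $\mathbb E|\bar Y-U|\le1/\sqrt T$. Therefore

$$
\mathbb P\big(|\bar Y-\mathrm{val}(M)|\ge x\big)\le\frac{2+120(\sqrt A+\sqrt B)}{x\sqrt T}\le\frac\alpha x,\qquad\alpha:=200\sqrt{n/T}.
$$

By Lemma A.2, the mean square error of the median is at most

$$
\int_0^\infty2x\min\{1,10\alpha^3/x^3\}\,dx=3\cdot10^{2/3}\alpha^2\le16\alpha^2.
$$

This proves (a).

For (b), let $e_b$ be a pure strategy of the min-player. We have $\bar\mu^\top Me_b=U-R_2(e_b)/T$. By (1) and Lemma B.1, its expectation is at least $\mathrm{val}(M)-24(\sqrt A+\sqrt B)/\sqrt T$. Now use $\sqrt A+\sqrt B\le\sqrt{2n}$. The other player is symmetric. ∎

## C Proofs for Section 3

We allow a general discount factor, for use in Appendix F. Put $p=2+\delta$.

**Lemma C.1 (Recursion of error and cost).** There is an absolute constant $C_0\ge1$ such that the following holds. Define

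$$
K_H=C_0n,\qquad K_h=C_0n\delta^{-2}(1+\gamma^pK_{h+1})\quad(h<H).
$$

For all $h,s$ and $\varepsilon\in(0,1]$, the call $\mathsf{Value}(h,s,\varepsilon)$ estimates $V_h^\star(s)$ with root mean square error at most $\varepsilon$. Its expected number of queries is at most $K_h\varepsilon^{-p}$.

*Proof.* The case $\varepsilon=1$ follows from $V_h^\star\in[0,1]$. For $\varepsilon<1$, use backward induction on $h$. Note that $\sum_kq_k\le1/3$, so $\mathsf{Entry}$ is well defined. Let $M$ be its mean matrix.

*Error.* If $h=H$, then $M=Q_H^\star(s,\cdot,\cdot)$. Otherwise the levels telescope. Since $\mathsf{Value}(\cdot,\cdot,1)=0$, we obtain

$$
M(a,b)=\mathbb E\big[r+\gamma\,\mathsf{Value}(h+1,s',2^{-L})\big].
$$

In both cases, $\|M-Q_h^\star(s,\cdot,\cdot)\|_\infty\le\varepsilon/2$.

The two calls at level $k$ concern the same state $s'$. By induction, their difference has root mean square at most $3\cdot2^{-k}$. Thus

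$$
\mathbb E[\mathsf{Entry}(a,b)^2]\le2+2\sum_{k=1}^L\frac{9\gamma^24^{-k}}{q_k}=2+18G=\sigma^2.
$$

By Lemma B.2(a), the output has root mean square error at most $\varepsilon/2$ as an estimate of $\mathrm{val}(M)$. The Lipschitz property of $\mathrm{val}$ gives the error bound.

*Cost.* There are $5T=O(n\sigma^2/\varepsilon^2)$ calls to $\mathsf{Entry}$. If $h=H$, each uses one query and $\sigma^2=2$, which proves the claim. If $h<H$, the expected cost of a call, conditional on the past and on its arguments, is at most

$$
1+2K_{h+1}\sum_{k=1}^Lq_k2^{kp}=1+2\gamma^2K_{h+1}G.
$$

If $L=0$, then $G=0$. If $L\ge1$, then $2^L<4\gamma/\varepsilon$. Using $1-2^{-\delta/2}\ge\delta/4$, we get $1\le G\le8\delta^{-1}(\gamma/\varepsilon)^{\delta/2}$. In either case,

$$
\sigma^2(1+2\gamma^2K_{h+1}G)\le2+18G+40\gamma^2K_{h+1}G^2\le C\delta^{-2}(1+\gamma^pK_{h+1})\varepsilon^{-\delta}.
$$

Multiplying by $O(n/\varepsilon^2)$ completes the induction. ∎

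**Proof of Theorem 2.** For $\gamma=1$, Lemma C.1 gives $K_h\le(2C_0n)^H\delta^{-2(H-1)}$ for every $h$. The choice $\delta=1/\Lambda$ gives $\varepsilon^{-\delta}\le2^H$.

By Chebyshev's inequality, $\mathsf{Value}(1,s_1,\varepsilon/2)$ is an $\varepsilon$-evaluator. Its cost is at most $8K_1\varepsilon^{-p}$, which has the required form.

For the planner, put $\varepsilon'=\varepsilon/(4H)$. Its policies at $(h,s)$ are $\mathbb E\bar\mu$ and $\mathbb E\bar\nu$. Lemma B.2(b) and $\|M-Q_h^\star(s,\cdot,\cdot)\|_\infty\le\varepsilon'/2$ verify the hypothesis of Lemma A.3 with $\alpha=2\varepsilon'$. The gap is therefore at most $\varepsilon$. The cost is at most $(4H)^3K_h\varepsilon^{-p}$, and $(4H)^3\le64^H$. ∎

## D Proofs for Section 4

In Sections D.1–D.3, assume $A\ge B$ and let the min-player's actions have no effect. The case $B>A$ follows by exchanging the players and replacing the terminal reward $r$ by $1-r$.

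### D.1 The hard instances

Fix an integer $J\ge1$. We call a state-action pair an *arm*, and say that step $h$ has *height* $H-h+1$. Each arm has a hidden parameter $t\in[-1,1]$. Put

$$
w_j=2^{j-J-1}\quad(j\in[J]),\qquad w_0=-\frac1J\sum_{j=1}^Jw_j.
$$

All these numbers lie in $[-1/2,1/2]$. The instances are defined as follows.

- An arm of height $1$ gives a Bernoulli reward with mean $1/2+t/4$.
- Each state other than the root has a hidden type. In a *null* state, all $A$ arms have parameter $0$. In a state of type $(j,a,\pm)$, arm $a$ has parameter $\pm2^{-j}$ and the others have parameter $0$. We call $j$ its *scale*.
- An arm of height $\ell+1$ gives reward $0$ and leads to a state of height $\ell$. That state is null with probability $(1+tw_0)/2$. It has scale $j$ with probability $(1+tw_j)/(2J)$, in which case $a$ and the sign are uniform.

The optimal value of an arm of height $\ell$ has the form $v_\ell+g_\ell t$, with $g_1=1/4$. Indeed, since $A\ge2$, a state of type $(j,a,+)$ has value $v_\ell+g_\ell2^{-j}$, and null and negative states have value $v_\ell$. Consequently,

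$$
g_{\ell+1}=\sum_{j=1}^J\frac{w_j}{2J}\cdot\frac{g_\ell2^{-j}}2=2^{-J-3}g_\ell. \tag{2}
$$

We first analyze an idealized simulator in which each transition produces a fresh state with an independent type. Section D.3 replaces it by a finite MDP.

In the idealized model, all randomness can be generated in advance. An arm is an infinite sequence of independent *draws*. A draw of height $1$ is a bit. A draw of height $\ell+1$ is a state, consisting of its type and its $A$ arms of height $\ell$. Only the bits are observable. A deterministic algorithm with a bounded number of queries is therefore a finite decision tree on these bits, and we charge it only for the bits it reads.

The law of one draw at parameter $t$ has density $1+tw$ relative to its law at parameter $0$. Here $w=r-1/2$ at height $1$. At greater heights, $w=w_0$ for a null state and $w=w_j$ for a state of scale $j$. In all cases $|w|\le1/2$ and $\mathbb E_0w=0$.

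### D.2 Information per query

Define

$$
I_1=\frac14,\qquad I_{\ell+1}=\frac{48\cdot4^{-J}}{AJ}I_\ell. \tag{3}
$$

We prove the following property by induction.

> **Property $(\mathrm P_\ell)$.** For every finite decision tree on one draw of height $\ell$, the number $\tau$ of bits read and $Z=\mathbb E_0[w\mid\text{transcript}]$ satisfy $\mathbb E_0Z^2\le I_\ell\,\mathbb E_0\tau$.

Property $(\mathrm P_1)$ is immediate. We use the triangular discrimination

$$
\mathsf D(P,P')=\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)}.
$$

It is jointly convex, and Cauchy–Schwarz gives $\mathsf D\ge2\,\mathrm{TV}^2$.

**Lemma D.1 (From draws to arms).** Assume $(\mathrm P_\ell)$. Consider a finite decision tree on an arm of height $\ell$. Let $\tau$ be the number of bits it reads, let $P_t$ be the law of its transcript at parameter $t$, and let $\bar P_t=(P_t+P_{-t})/2$. Then

$$
\mathsf D(P_t,P_0)\le72t^2I_\ell\,\mathbb E_0\tau, \tag{4}
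$$

$$
\sum_{j\ge1}4^j\,\mathsf D(\bar P_{2^{-j}},P_0)\le192I_\ell\,\mathbb E_0\tau. \tag{5}
$$

*Proof.* Let $Z_{k,i}$ be the conditional mean under $P_0$ of the variable $w$ of draw $k$, after $i$ reads. Extend all processes as constants after the tree stops, and omit $i$ for final values.

A transcript specifies a product event across the draws. Hence $Z_{k,i}$ depends only on the bits read from draw $k$, and the likelihood ratio after $i$ reads is

$$
\mathcal L_i(t)=\prod_k(1+tZ_{k,i}).
$$

Put

$$
X_i=\sum_kZ_{k,i},\qquad W_i=\sum_kZ_{k,i}^2,\qquad R^2=\max_i\,(X_i^2+W_i).
$$

Each $Z_{k,i}$ is a martingale starting at zero, and only one of them changes at each read. Thus $|X_i-X_{i-1}|\le1$ and $\mathbb E_0X^2=\sum_k\mathbb E_0Z_k^2$.

Conditioning on all draws except $k$ leaves a decision tree on draw $k$. Applying $(\mathrm P_\ell)$ and summing over $k$ gives $\sum_k\mathbb E_0Z_k^2\le I_\ell\mathbb E_0\tau$. Doob's inequality, applied to $X_i$ and to each $Z_{k,i}$, now yields

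$$
\mathbb E_0R^2\le8I_\ell\,\mathbb E_0\tau. \tag{6}
$$

Let $E=\{|t|R>1\}$. At the first time $i$ with $t^2(X_i^2+W_i)>1$, we have $|tX_i|\le2$, and so $\mathcal L_i(\pm t)\le e^{|tX_i|}\le e^2$. Hence $P_{\pm t}(E)\le e^2P_0(E)$. The transcripts in $E$ therefore contribute at most $(1+e^2)P_0(E)\le9P_0(E)$ to each of $\mathsf D(P_t,P_0)$ and $\mathsf D(\bar P_t,P_0)$.

For $|y|\le1/2$ we have $y-y^2\le\log(1+y)\le y$. This gives

$$
e^{\pm tX-t^2W}\le\mathcal L(\pm t)\le e^{\pm tX}.
$$

Outside $E$, it follows that $|\mathcal L(t)-1|\le2|t|R$, and also that

$$
1-t^2W\le\frac{\mathcal L(t)+\mathcal L(-t)}2\le\cosh(tX)\le1+t^2X^2.
$$

Adding the contributions of $E$ and its complement, we obtain

$$
\mathsf D(P_t,P_0)\le9t^2\,\mathbb E_0R^2,\qquad\mathsf D(\bar P_t,P_0)\le9\,\mathbb E_0\min\{1,t^4R^4\}.
$$

The first bound and (6) give (4). For (5), split the following sum at $4^j=R^2$ into two geometric series:

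$$
\sum_{j\ge1}4^j\min\{1,16^{-j}R^4\}\le\tfrac83R^2.
$$

Then apply (6). ∎

**Lemma D.2 (From arms to states).** Property $(\mathrm P_\ell)$ implies $(\mathrm P_{\ell+1})$.

*Proof.* Fix a decision tree on a state of height $\ell$. Let $f_0$ be the law of its transcript when the state is null, and let $f_j$ be the law when the state has scale $j$. Then $f_j=A^{-1}\sum_af_{j,a}$, where $f_{j,a}$ averages the two types $(j,a,\pm)$.

The arms other than $a$ have the same law under $f_0$ and $f_{j,a}$. Condition on them, apply (5), and use joint convexity. This gives

$$
\sum_j4^j\,\mathsf D(f_{j,a},f_0)\le192I_\ell\,\mathbb E_{f_0}\tau_a,
$$

where $\tau_a$ counts the bits read from arm $a$. Averaging over $a$ gives

$$
\sum_j4^j\,\mathsf D(f_j,f_0)\le\frac{192I_\ell}A\,\mathbb E_{f_0}\tau. \tag{7}
$$

Now let the state be a draw of height $\ell+1$ at parameter $0$. Its transcript law $f$ and conditional mean $Z$ satisfy

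$$
f=\frac1{2J}\sum_{j=1}^J(f_0+f_j),\qquad Zf=\frac1{2J}\sum_{j=1}^Jw_j(f_j-f_0).
$$

Cauchy–Schwarz at each transcript gives

$$
\mathbb E_fZ^2\le\frac1{2J}\sum_{j=1}^Jw_j^2\,\mathsf D(f_j,f_0).
$$

Substitute $w_j^2=4^{j-J-1}$, apply (7), and use $\mathbb E_{f_0}\tau\le2\mathbb E_f\tau$. The result is $\mathbb E_fZ^2\le I_{\ell+1}\mathbb E_f\tau$. ∎

### D.3 Proof of Theorem 3

**Lemma D.3.** Every $\varepsilon$-evaluator and every $\varepsilon$-planner has cost at least

(a) $cA(AJ/3072)^{H-1}\varepsilon^{-2}$, if $16\varepsilon\le2^{-(J+3)(H-1)}$;

(b) $cA^H\varepsilon^{-2}$, if $16\varepsilon\le1$.

Both bounds hold on finite MDPs with rewards only at step $H$.

*Proof.* (a) By (2), the hypothesis says $g_H\ge4\varepsilon$. Choose a power of two $t\le1$ with $4\varepsilon\le g_Ht<8\varepsilon$. Under hypothesis $0$, all arms at the root have parameter $0$. Under hypothesis $a\in[A]$, root arm $a$ has parameter $t$ and the others have parameter $0$.

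*Finite instances.* All type probabilities are rational. Let $N$ be a large common multiple of their denominators. Give each arm of height greater than $1$ a set of $N$ equally likely successors. Assign their types in the exact prescribed proportions, in a uniformly random order. Name each state by its path from the root. Every realization is a finite MDP with the values computed in Section D.1.

Consider an algorithm making at most $q$ queries. Each query repeats an earlier successor with probability at most $q/N$. The type of a new successor has a conditional law within total variation $q/N$ of the prescribed one. So the interaction can be coupled to the idealized model with failure probability at most $2q^2/N$. In the idealized model, the names of the successors act as independent internal randomness.

*Testing.* Suppose the procedure has cost $q_0$. Abort it, without output, if it tries to exceed $q=16q_0$ queries. This happens with probability at most $1/16$.

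For an evaluator, consider the event that its output is within $\varepsilon$ of the value under hypothesis $a$. This event has probability at least $2/3-1/16$ under hypothesis $a$, and at most $1/3$ under hypothesis $0$.

A planner must choose $a$ with probability at least $3/4$ under hypothesis $a$, since every other action loses at least $4\varepsilon$. After truncation this probability is at least $3/4-1/16$. Under hypothesis $0$, the probability of choosing $a$ is at most $1/2$ on average over $a$.

In both cases, for large $N$, the idealized transcript laws $P^{(a)}$ satisfy

$$
\frac1A\sum_a\mathrm{TV}(P^{(a)},P^{(0)})\ge\frac18.
$$

Here the internal randomness is included in the transcript. Condition on it and on the other root arms, and apply (4) to arm $a$. Since at most $q$ bits are read in total,

$$
\frac1{32}\le\frac1A\sum_a\mathsf D(P^{(a)},P^{(0)})\le\frac{72t^2I_Hq}A.
$$

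Thus $q_0\ge cAg_H^2/(I_H\varepsilon^2)$. By (2) and (3), $g_H^2/I_H=\frac14(AJ/3072)^{H-1}$.

(b) Use a deterministic $A$-ary tree that ends in $A^H$ arms of height $1$. Compare the hypothesis that all parameters are $0$ with the $A^H$ hypotheses in which one arm has parameter $t=16\varepsilon$. Each alternative raises the value by $4\varepsilon$ and determines a unique optimal first action. The same testing argument gives $1/32\le72t^2I_1q/A^H$. ∎

**Proof of Theorem 3.** If $H=1$, apply Lemma D.3(b). Otherwise let $x=\log_2(1/(16\varepsilon))/(H-1)$.

If $x<4$, then $\Lambda<5$, and part (b) proves the theorem after decreasing $c$.

If $x\ge4$, take $J=\lfloor x\rfloor-3$. Then $J\ge x/5$ and $\Lambda\le x+3\le2x$, so $J\ge\Lambda/10$. Part (a) and $A\ge n/2$ complete the proof. ∎

### D.4 Proof of Proposition 4

Let $m=B(\lfloor\theta A\rfloor+1)>\theta AB$. We construct an adversary for trees of height $\ell$ with the following property. After fewer than $m^\ell$ leaf queries, every value in $[0,(1-\theta)^\ell]$ is attained by some completion consistent with its answers. For $\ell=0$, the tree is one unread leaf and the property is clear.

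For height $\ell+1$, run the height-$\ell$ adversary in each of the $AB$ subtrees, and put $g=(1-\theta)^\ell$. Just before a subtree receives its $m^\ell$-th query, fix a completion of it. Choose one of value $0$ if fewer than $\lfloor\theta A\rfloor$ subtrees in its column are already fixed. Otherwise choose one of value $g$.

After fewer than $m^{\ell+1}$ queries, fewer than $m$ subtrees are fixed. Some column then contains no fixed subtree of value $g$. Complete all unfixed subtrees with a common value $y\in[0,g]$.

For $y=0$, that column is zero, so the root has value $0$. For $y=g$, every column has at most $\theta A$ zeros, so the uniform row strategy guarantees $(1-\theta)g$. Continuity in $y$ gives all intermediate values and completes the induction.

At height $H$, the interval of possible values is longer than $2\varepsilon$. No output is correct for all completions. ∎

## E Proof of Theorem 5

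A pair $z=(\mu,\nu)$ is an *$\omega$-well-supported equilibrium* of $M$ if every action in either player's support is within $\omega$ of a best response [10]. Such a pair satisfies $|\mu^\top M\nu-\mathrm{val}(M)|\le\omega$.

**Lemma E.1.** If $z=(\mu,\nu)$ and $z'=(\mu',\nu')$ are $\omega$-well-supported equilibria of $M$, then

$$
|\mu'^\top M\nu'-\mu^\top M\nu|\le\omega\|z'-z\|_1.
$$

*Proof.* The difference equals $(\mu'-\mu)^\top M\nu'+\mu^\top M(\nu'-\nu)$.

The positive part of $\mu'-\mu$ lies in the support of $\mu'$, where $M\nu'$ is within $\omega$ of its maximum. So the first term is at least $-\omega\|\mu'-\mu\|_1$.

The negative part of $\nu'-\nu$ lies in the support of $\nu$, where $M^\top\mu$ is within $\omega$ of its minimum. So the second term is at least $-\omega\|\nu'-\nu\|_1$.

Exchanging $z$ and $z'$ gives the other inequality. ∎

**Lemma E.2 (Estimating a matrix value with small bias).** Given an $(M,\sigma)$-oracle and an integer $J\ge2$, one can generate $Y$ with

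$$
|\mathbb EY-\mathrm{val}(M)|\le C'\sigma2^{-J},\qquad\mathbb EY^2\le C'\sigma^2,
$$

using at most $C'J\log J$ oracle calls in expectation. Here $C'$ depends only on $A$ and $B$.

*Proof.* Rescale so that $\sigma=1$. The constant $C'$ may change from line to line.

*Matrix estimates.* Let $m$ be the least odd integer that is at least $\max\{3,\log_2J\}$. For $k=0,\dots,J$, form each entry of a matrix $M_k$ as the median of $m$ averages, each of $16\cdot4^k$ fresh samples. Put $e_k=2^k\|M_k-M\|_\infty$.

Chebyshev's inequality and Lemma A.2 give $\mathbb P(e_k>x)\le AB(2x)^{-m}$ for $x\ge1$. Integrating this tail gives

$$
\mathbb P(e_k>1)\le\mathbb E\big[e_k^2\,\mathbf 1\{e_k>1\}\big]\le3AB/J. \tag{8}
$$

*A slowly moving equilibrium.* Let $S=(S_1,S_2)$ be a pair of nonempty subsets of $[A]$ and $[B]$. Define $\mathcal P_k(S)$ as the set of $(\mu,\nu)$, supported within $S_1$ and $S_2$, such that every action in $S_1$ and $S_2$ is within $6\cdot2^{-k}$ of a best response in $M_k$. This set is a polytope. It is nonempty for the supports of an exact equilibrium of $M_k$.

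Start with any $S$ and $z_0$ such that $z_0\in\mathcal P_0(S)$. At step $k\ge1$, proceed as follows.

- If $\mathcal P_k(S)$ is nonempty, let $z_k$ be the Euclidean projection of $z_{k-1}$ onto it.
- Otherwise, switch to any $S$ with $\mathcal P_k(S)\ne\emptyset$ and choose any $z_k$ in that set.

All choices follow fixed rules. The pair $z_k=(\mu_k,\nu_k)$ is an $\omega_k$-well-supported equilibrium of $M$, where $\omega_k=(6+2e_k)2^{-k}$.

Call step $k$ *good* if $e_{k-1}\le1$ and $e_k\le1$, and *bad* otherwise. At a good step, $\|M_k-M_{k-1}\|_\infty\le3\cdot2^{-k}$. Therefore $\mathcal P_k(S)\subseteq\mathcal P_{k-1}(S)$ for every $S$.

Within a run of consecutive good steps, an empty polytope stays empty. The run thus contains at most $2^{A+B}$ switches. Between switches, we project onto nested convex sets. If $z$ is the last point of such a stretch, each step of the stretch satisfies

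$$
\|z_k-z_{k-1}\|_2^2\le\|z_{k-1}-z\|_2^2-\|z_k-z\|_2^2.
$$

The squared diameter of $\Delta_A\times\Delta_B$ is at most $4$. So each stretch, each switch and each bad step contributes at most $4$ to the total squared movement. By (8), the expected number of bad steps is at most $6AB$. Hence

$$
\mathbb E\sum_{k=1}^J\|z_k-z_{k-1}\|_2^2\le C'. \tag{9}
$$

*The estimator.* Let $M_k'$ be an entrywise average of $4^k$ further fresh samples. Define

$$
F_0=\mu_0^\top M_0'\nu_0,\qquad F_k=\mu_k^\top M_k'\nu_k-\mu_{k-1}^\top M_k'\nu_{k-1}\quad(k\ge1).
$$

Condition on $M_0,\dots,M_k$. By Lemma E.1, the mean of $F_k$ has absolute value at most $\max\{\omega_k,\omega_{k-1}\}\|z_k-z_{k-1}\|_1$. Its variance is at most $4^{-k}\|z_k-z_{k-1}\|_1^2$. Therefore

$$
\sum_{k=1}^J4^k\,\mathbb EF_k^2\le C'\,\mathbb E\sum_{k=1}^J(1+e_k^2+e_{k-1}^2)\|z_k-z_{k-1}\|_2^2\le C', \tag{10}
$$

where the last step uses (8), (9) and the bounded diameter.

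Select $k\in[J]$ with probability $4^{-k}$. Run the construction only through step $k$, and return $Y=F_0+4^kF_k$. With the remaining probability, return $Y=F_0$.

The expectations telescope to $\mathbb EY=\mathbb E[\mu_J^\top M\nu_J]$. So the bias is at most $\mathbb E\omega_J\le C'2^{-J}$. The second moment is bounded by (10) and $\mathbb EF_0^2\le1$. Running through step $k$ uses at most $C'm4^k$ calls, so the expected number of calls is at most $C'mJ$. ∎

**Proof of Theorem 5.** Implicit constants now depend on $A,B,H$. Set $\widehat V_{H+1}=0$. For $h=H,\dots,2$, define the random estimate $\widehat V_h(s)$ by applying Lemma E.2 to the oracle that queries $(h,s,a,b)$ and returns $r+\widehat V_{h+1}(s')$.

Backward induction and the Lipschitz property of $\mathrm{val}$ show that, uniformly in $s$, this estimate has bias $O(2^{-J})$, second moment $O(1)$, and expected cost $O((J\log J)^{H-h+1})$.

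At any $(h,s)$, we therefore have an $(M,O(1))$-oracle of expected cost $O((J\log J)^{H-1})$, with $\|M-Q_h^\star(s,\cdot,\cdot)\|_\infty=O(2^{-J})$. Choose $J=\log_2(1/\varepsilon)+O(1)$ so that this bias is at most $\varepsilon/(8H)$. Run $\mathsf{SelfPlay}$ with this oracle for a sufficiently large $T=O(\varepsilon^{-2})$.

Lemma B.2(a) gives the evaluator. Lemmas B.2(b) and A.3 give the planner. The matching lower bound is Theorem 3. ∎

## F Proof of Corollary 6

**Upper bound.** Truncate the game at the least $H$ with $\gamma^H\le\varepsilon/2$. This changes the value by at most $\varepsilon/2$, and $H=\log(1/\varepsilon)/\log(1/\gamma)+O_\gamma(1)$. Then $\mathsf{Value}(1,s_1,\varepsilon/4)$ is an $\varepsilon$-evaluator.

Put $p=2+\delta$ and $\rho=C_0n/\delta^2$. By Lemma C.1, its cost is at most

$$
\rho H\max\{1,(\rho\gamma^p)^{H-1}\}\,(4/\varepsilon)^p.
$$

As $\varepsilon\to0$, the exponent of $1/\varepsilon$ in this expression tends to $\max\{p,\ \log\rho/\log(1/\gamma)\}$.

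**Lower bound.** Assume $A\ge B$ by symmetry. Take an instance from Lemma D.3, multiply its terminal reward by $1-\gamma$, and append an absorbing state with reward zero. Its value is multiplied by $(1-\gamma)\gamma^{H-1}$. An $\varepsilon$-evaluator for discounted games thus evaluates the original instance to accuracy

$$
\widetilde\varepsilon=\frac{\varepsilon}{(1-\gamma)\gamma^{H-1}}.
$$

First choose the largest $H$ with $\widetilde\varepsilon\le1/16$. Lemma D.3(b) gives a cost of $\Omega(A^H)$, and hence an exponent of at least $\log A/\log(1/\gamma)$.

Next fix $J=\lceil3072/\gamma^2\rceil$, and choose the largest $H$ with $16\widetilde\varepsilon\le2^{-(J+3)(H-1)}$. Then

$$
H=\frac{\log_2(1/\varepsilon)}{J+3+\log_2(1/\gamma)}+O_\gamma(1).
$$

Lemma D.3(a) gives

$$
\mathsf N_\gamma(\varepsilon)\ge\frac{c(1-\gamma)^2}{\varepsilon^2}\Big(\frac{AJ\gamma^2}{3072}\Big)^{H-1}\ge\frac{c(1-\gamma)^2\,2^{H-1}}{\varepsilon^2}.
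$$

This proves the claim with $\kappa(\gamma)=1/(J+3+\log_2(1/\gamma))$. ∎
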